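# A SINGLE POLYNOMIAL RIEMANNIAN METRIC ON $\mathbb R^3$ WHOSE COMPLETION CONTAINS EVERY SEPARABLE METRIC SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct one Riemannian metric on $\mathbb R^3$, with polynomial entries and computable coefficients, whose metric completion contains an isometric copy of every separable metric space. In particular, every finite weighted graph embeds in this fixed manifold with distortion arbitrarily close to 1. To do this, we show that the shortest paths of a polynomial metric can simulate a counter machine. We then characterize the distances on binary strings that the manifold can computably represent with a constant-factor overhead in memory. They are exactly those that are computable from above and grow at most exponentially. As a consequence, unweighted graphs on $n$ vertices embed with any fixed additive error using $O(n)$ bits per vertex, which is optimal for errors below $1/2$. No metric on $\mathbb R^2$ has these properties. The results concern representation only: the metric is necessarily incomplete, and its distance function is not computable.

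## 1 INTRODUCTION

Much of the interest in non-Euclidean representation learning goes back to a theorem of Sarkar (2011). After rescaling, every finite tree embeds in the hyperbolic plane with distortion arbitrarily close to 1. One short formula thus serves an infinite class of data. Products of model spaces (Gu et al., 2019) extend this approach to further graphs.

Deep Riemannian Manifolds (Anonymous) replace the choice of a model space by a learned metric. That paper proves that every finite graph embeds with distortion close to 1 in $(\mathbb R^3,g)$ for some $g$. However, $g$ is built from the graph, with one tube for each edge. The data is stored in the metric, whereas in Sarkar's theorem it is stored in the coordinates. This leaves a basic question: is there one low-dimensional geometry, given by a finite formula, that does for all graphs what the hyperbolic plane does for trees?

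In this paper, we show that there is, and that the formula can be a polynomial in three variables. We first turn an arbitrary counter machine into a polynomial metric whose short paths follow the moves of the machine. We then apply this to one universal machine. The completion of the resulting manifold contains every separable metric space exactly. Finally, we account for numerical precision, which is a known cost of hyperbolic embeddings (De Sa et al., 2018). Up to a constant factor in the number of bits, our manifold matches every representation whose distances are computable from above and grow at most exponentially.

## 2 A UNIVERSAL POLYNOMIAL MANIFOLD

In this section, we describe the construction, state its properties, and compare it with what other metrics can do. A *polynomial metric* on $\mathbb R^3$ is a symmetric $3\times3$ matrix of polynomials that is positive definite at every point. Its geodesic distance $d_g$ is the infimum of the lengths of paths. All our coefficients lie in the field $\mathbb F$ generated by $\pi$ and the real algebraic numbers, so each metric has a finite description.

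### 2.1 CONSTRUCTION

A *machine* has finitely many states and rules. A *configuration* $(\alpha,B,N)$ consists of a state $\alpha$ and integers $B\ge0$ and $N$. Each rule places undirected edges between configurations, and is of one of three kinds.

- A *free* rule joins $(\alpha,B,N)$ to $(\alpha',aB+b,N+\nu)$ for all $B,N$. Here $a\ge1$, $b\ge0$ and $\nu$ are fixed integers.
- A *test* rule joins $(\alpha,B,0)$ to $(\alpha',B,0)$ for all $B$.
- A *toll* rule joins $(\alpha,B,N)$ to $(\alpha',B,N)$ for all $B,N$.

We want toll edges to have length about $|N|/B$, and the other edges to have length about zero.

**Prop 2.1 (Realization of Machines).** *For every machine there are a polynomial metric $g$ on $\mathbb R^3$ with coefficients in $\mathbb F$ and constants $B_0,C_0$ with the following property. Call a configuration admissible if $B\ge B_0$ and $|N|\le B$. To each admissible $v$ one can computably assign a point $P(v)\in\mathbb Q^3$ with $O(\log B)$ bits, such that:*

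*(i) If admissible $v,v'$ are adjacent, then $d_g(P(v),P(v'))$ is at most $(|N|+C_0)/B$ for a toll edge, and at most $C_0B^{-5}$ otherwise.*

*(ii) Let $\varphi$ be a real function that vanishes off the admissible configurations and satisfies $|\varphi|\le B$. Suppose that it changes by at most $(|N|-C_0)_+/B$ across toll edges and does not change across other edges. Then $d_g(P(v),P(v'))\ge|\varphi(v)-\varphi(v')|$ for all admissible $v,v'$.*

The metric is first built in coordinates $(u,z,t)$, where $u$ is an angle. A configuration is stored in the height $t$, with $(\alpha,B)$ determining the nearest integer and $N$ a small offset. On the two faces $z=0$ and $z=3$, changing the angle is almost free. Between them, it is cheap to move only along one rational vector field, and only near finitely many angles, which we call lanes.

The difficulty is that a polynomial cannot read the fractional part of $t$. A trajectory can. Near $z=1$ the field adds $t$ to the angle, which reduces $t$ modulo the circumference. The residue selects a lane and the offset exposes $N$. The lane applies a rule, and a second twist near $z=2$ subtracts the new height. An illegal move misses the lanes and is expensive. Finally, we place this picture in a thin unbounded region of $\mathbb R^3$, where its coefficients can be approximated by polynomials to any order in $1/t$.

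### 2.2 THEORETICAL PROPERTIES

A pseudometric $\rho$ on integers or strings is *computable from above* if an algorithm lists exactly the triples $(i,j,q)$ with $q\in\mathbb Q$ and $\rho(i,j)<q$. Applying Prop 2.1 to a machine that runs all such algorithms gives a metric $g_\star$, which is fixed for the rest of the paper.

**Prop 2.2 (Simulation of Computable Distances).** *There is a polynomial metric $g_\star$ on $\mathbb R^3$ with coefficients in $\mathbb F$ such that the following holds. Let $\rho$ be a pseudometric on the positive integers that is computable from above and satisfies $\rho(i,1)\le i$. Then there is a computable sequence $P_i\in\mathbb Q^3$, with $O(\log 2i)$ bits in $P_i$, such that*
$$\rho(i,j)\le d_{g_\star}(P_i,P_j)\le\rho(i,j)+\frac1{\min(i,j)}.$$

The error disappears in the limit, and so does the computability assumption.

**Theorem 2.3 (Universality).** *Every separable metric space embeds isometrically in the metric completion of $(\mathbb R^3,g_\star)$. Hence, for every separable $(X,\rho)$ and $\epsilon>0$, there is a map $F:X\to\mathbb Q^3$ with $|d_{g_\star}(F(x),F(y))-\rho(x,y)|\le\epsilon$ for all $x,y$.*

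No compactness, dimension bound or rescaling is involved. The theorem covers every connected Riemannian manifold, every countable connected graph, and separable Hilbert space.

Next, we determine what can be stored with short coordinates. We write $|s|$ for the length of a binary string and $\varnothing$ for the empty string.

**Theorem 2.4 (Representation with Linear Memory).** *For a pseudometric $\rho$ on binary strings, the following are equivalent.*

1. *$\rho$ is computable from above, and $\rho(s,\varnothing)\le2^{C(|s|+1)}$ for some $C$.*
2. *There is a computable map $(s,k)\mapsto F_k(s)\in\mathbb Q^3$, with $O(|s|+k)$ bits in $F_k(s)$, such that $|d_{g_\star}(F_k(s),F_k(s'))-\rho(s,s')|\le2^{-k}$ for all $s,s'$ and $k\ge1$.*

The implied constant depends on $\rho$. The results are proven in Appendix A.

### 2.3 COMPARISON WITH OTHER METRICS

**Memory.** Condition 1 holds for the rational points, written in binary, of Euclidean spaces, Poincaré balls, positive definite matrices with the affine-invariant metric, and their products. The dimension may be part of the string. Any embedding into these spaces can therefore be transferred to $(\mathbb R^3,g_\star)$, with any fixed additive error and a constant-factor increase in bits.

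**Dimension and completeness.** The space $\mathbb R^3$ cannot be replaced by $\mathbb R^2$, and exact embeddings require the completion.

**Prop 2.5 (Sharpness).** *(a) There is a finite metric space that has no map with additive error at most $1/10$ into $\mathbb R^2$ with any Riemannian metric. (b) No connected finite-dimensional Riemannian manifold contains isometric copies of all finite metric spaces.*

## 3 MANIFOLD GRAPH EMBEDDINGS

The distortion of an injective map is the product of its Lipschitz constant and that of its inverse. Let $g_{\mathbb E}$ be the Euclidean metric. For $\kappa>0$, the polynomial metric $g_\star+\kappa g_{\mathbb E}$ is complete. We obtain the following analogue of Sarkar's theorem, in which $\kappa$ takes the place of the curvature parameter.

**Theorem 3.1.** *For every finite connected graph with positive edge weights and every $\epsilon>0$, there is an embedding of its vertices in $(\mathbb R^3,g_\star)$ with distortion less than $1+\epsilon$. The same embedding has distortion less than $1+\epsilon$ in $(\mathbb R^3,g_\star+\kappa g_{\mathbb E})$ for all sufficiently small $\kappa>0$.*

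For unweighted graphs, the required precision has the best possible order.

**Theorem 3.2.** *Every connected unweighted graph on $n$ vertices maps into $(\mathbb Q^3,d_{g_\star})$ with additive error at most $2^{-k}$ using $O(n+k)$ bits per vertex, with an absolute implied constant. In any fixed metric space whose points are named by binary strings, some such graph needs $\Omega(n)$ bits for some vertex to achieve additive error below $1/2$.*

## 4 DISCUSSION

**Size of the Formula.** The metric has the form $A^\top A$ for a rectangular polynomial matrix $A$. One fixed network with the activation $x\mapsto x^2$ therefore computes it exactly. We have not written out its coefficients or optimized its degree, which depends on a universal program.

**Computational Cost.** The matrix $g_\star(x)$ can be evaluated directly, but distances cannot be approximated. Fix an integer $R\ge2$. Let $a(s)=0$ if $s$ is empty or is a halting program, and $a(s)=R$ otherwise. Apply Theorem 2.4 to $\rho(s,s')=a(s)+a(s')$ for $s\ne s'$. It follows that no algorithm can distinguish $d_{g_\star}\le1/2$ from $d_{g_\star}\ge R-1/2$ on pairs of rational points. Low dimension, few parameters and short coordinates thus do not suffice to make a geometry usable.

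**Geodesics.** By Prop 2.5(b), $g_\star$ is incomplete, and we do not claim that its distances are attained by geodesics. The complete metrics in Theorem 3.1 do have minimizing geodesics, but $\kappa$ depends on the graph and on $\epsilon$.

## 5 RELATED WORK

**Graph Embeddings.** Our starting point is Theorem 4.2 of Anonymous. There, and for the surfaces of Liu et al. (2026), the target depends on the graph. Kratsios et al. (2022) embed finite data in spaces of probability measures, using networks that grow with the data. Esperet et al. (2021) construct graphs of size $2^{O(n)}$ that contain all $n$-vertex graphs isometrically. The coding of distance vectors in our proof of Theorem 3.2 is standard in that literature.

**Universal Spaces.** The Banach–Mazur theorem says that $C[0,1]$ contains every separable metric space isometrically (Banach, 1932). Holsztyński constructed a distance on $\mathbb R$ containing all finite metric spaces (see Ovchinnikov, 2000). Among smooth Riemannian metrics, one can install countably many graphs one at a time. Bhusal et al. (2026) give smooth metrics whose balls have infinite VC dimension. Our contribution is universality for a single polynomial metric. By contrast, the inner distance of a compact connected semialgebraic subset of Euclidean space is bi-Lipschitz to a semialgebraic distance (Kurdyka & Orro, 1997).

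**Computation by Finite Formulas.** We use the prime encoding of counters (Minsky, 1967; Conway, 1972) and Post's (1947) observation that deterministic computations can be followed in both directions. Dynamical systems and polynomial differential equations are known to simulate machines (Moore, 1990; Graça et al., 2008). Fixed differential equations and fixed-size networks with special activations can approximate arbitrary continuous functions (Bournez & Pouly, 2020; Maiorov & Pinkus, 1999). Making prescribed moves cheap inside an expanding metric is the idea behind warped cones (Roe, 2005). Here the shortcuts must be polynomial, must fit in three dimensions, and must be controlled against all competing paths.

## 6 CONCLUSION

We have shown that one polynomial metric on $\mathbb R^3$ represents every separable metric space up to arbitrarily small additive error, and exactly in its completion. We have also characterized what it computably represents with linear memory. Our construction leaves open whether a single complete polynomial metric on $\mathbb R^3$ suffices for all finite graphs, and how much universality is compatible with efficient computation of distances.

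## REFERENCES

Anonymous. Learning complex geometric structures from data with Deep Riemannian Manifolds. Manuscript under double-blind review.

S. Banach. *Théorie des opérations linéaires*. Warsaw, 1932.

G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

O. Bournez and A. Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science*, 16, 2020.

J. H. Conway. Unpredictable iterations. In *Proceedings of the Number Theory Conference*, Boulder, 1972.

C. De Sa, A. Gu, C. Ré, and F. Sala. Representation tradeoffs for hyperbolic embeddings. In *ICML*, 2018.

L. Esperet, C. Gavoille, and C. Groenland. Isometric universal graphs. *SIAM Journal on Discrete Mathematics*, 35, 2021.

D. Graça, M. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics*, 40, 2008.

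A. Gu, F. Sala, B. Gunel, and C. Ré. Learning mixed-curvature representations in product spaces. In *ICLR*, 2019.

A. Kratsios, V. Debarnot, and I. Dokmanić. Small transformers compute universal metric embeddings. arXiv:2209.06788, 2022.

K. Kurdyka and P. Orro. Distance géodésique sur un sous-analytique. *Revista Matemática de la Universidad Complutense de Madrid*, 10, 1997.

S. Liu, Z. Li, and B. Li. Almost-isometric embeddings of graphs into Riemannian manifolds. arXiv:2611.29469, 2026.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

S. Ovchinnikov. Universal metric spaces according to W. Holsztynski. arXiv:math/0004091, 2000.

E. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 12, 1947.

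J. Roe. Warped cones and property A. *Geometry & Topology*, 9, 2005.

R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. In *Graph Drawing*, 2011.

E. R. van Kampen. Komplexe in euklidischen Räumen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 9, 1933.

## A STATEMENTS WITH PROOFS

### A.1 REALIZATION OF MACHINES

We prove Prop 2.1 through four lemmas. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the machine. All estimates are for large heights, which we ensure by choosing $B_0$ last.

**Two sides.** Call the original states *left* states. Give each rule a new *right* state $\beta$ as its target, and add a free rule joining $(\alpha',B,N)$ to $(\beta,B,N)$, where $\alpha'$ was the old target. Extend $\varphi$ by $\varphi(\beta,B,N)=\varphi(\alpha',B,N)$. It suffices to treat the new machine, in which each rule goes from a left state $\alpha$ to a right state $\alpha'$. Only left configurations need rational points.

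**Lanes.** Suppose there are $Q$ states and $R$ rules. Label the states by the integers in $(Q,2Q]$. Choose a prime $M$ larger than $5Q(R+1)$ and than every multiplier $a$. The angle $u$ lies in $\mathbb R/M\mathbb Z$. The $k$th rule has a *center* $r=5Qk$ and two *ports*, $r-\alpha$ and $r-\alpha'$. Centers and ports are called *lanes*.

Lanes of different rules are at least $3Q$ apart, and the two ports of one rule are less than $Q$ apart. Hence:

$(\ast)$ If $\gamma$ is a state and both $p$ and $p+\gamma$ are lanes, then $p+\gamma$ is the center of a rule with $\gamma$ as one of its two states, and $p$ is the corresponding port.

A configuration $v=(\alpha,B,N)$ has *address* $A=MB+\alpha$ and *height* $t(v)=A+N/A^2$. A rule changes the address to $A'=aA+\tilde b$, where $\tilde b=Mb+\alpha'-a\alpha$. For test and toll rules we take $a=1$ and $b=\nu=0$.

**Model motions.** Near a center $r$, use the real coordinates
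$$w=u-r,\qquad A=t-w,\qquad N=wA^2.$$
For a free or toll rule, the *model motion*, with time $h\in[0,1]$, is
$$A(h)=(1+h(a-1))A(0)+h\tilde b,\qquad N(h)=N(0)+h\nu.$$
It is generated by
$$\dot A=\frac{(a-1)A+\tilde b}{1+h(a-1)},\qquad \dot w=\frac{\nu}{A^2}-\frac{2w\dot A}{A},\qquad \dot t=\dot A+\dot w.$$
For a test rule, the model motion is $\dot w=0$, $\dot t=\tilde b+w$.

In each case, $\dot w$ and $\dot t/t$ have the form $f_0+f_1/(1+h(a-1))$, with $f_0,f_1$ analytic in $(w,1/t)$ near $(0,0)$. Trigonometric polynomials can take prescribed finite jets at finitely many points. We can therefore choose a time-dependent field $Y(h,u,t)$ whose components in the coordinates $(u,\log t)$ have the following properties.

- They are polynomials in $\cos(2\pi u/M)$, $\sin(2\pi u/M)$, $1/t$ and the functions $1/(1+h(a-1))$.
- They vanish when $u$ is a port.
- Near each center, they agree with the model field up to $O(|w|^{16}+t^{-16})$.

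This interpolation is linear algebra over $\mathbb F$. In the coordinates $(u,\log t)$, the field $Y$ is bounded and uniformly Lipschitz for $t\ge1$. Let $G_h$ be its flow from time $0$ to time $h$. By Grönwall's inequality, it follows any model motion with $|w|\lesssim1/t$ up to $O(t^{-16})$ in these coordinates.

**The vector field.** Put
$$h(z)=\frac{z^2(z-1)^2}{z^2(z-1)^2+(z-2)^2(z-3)^2},\qquad k_t(z)=\frac1\pi\,\frac{t^{32}}{1+t^{64}z^2},$$
$$X=\partial_z+h'(z)\,Y(h(z),u,t)+t\,\big(k_t(z-1)-k_t(z-2)\big)\,\partial_u.$$
Here $0\le h\le1$, $h(0)=h(1)=0$, $h(2)=h(3)=1$, and $h'=O(z^{-2})$ at infinity.

We call the integral curves of $X$ *leaves*. Consider the leaf through $(u_0,t_0)$ at $z=0$, and write $T=t_0$. Since $h'$ is integrable, the leaf exists for all $z\in\mathbb R$, and $t\asymp T$ along it. Define
$$(u_1,t_1)=(u_0+t_0,t_0),\qquad(u_2,t_2)=G_1(u_1,t_1),\qquad(u_3,t_3)=(u_2-t_2,t_2).$$
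The *ideal leaf* consists of $G_{h(z)}(u_0,t_0)$ on $[0,1]$, then $G_{h(z)}(u_1,t_1)$ on $[1,2]$, then $G_{h(z)}G_1^{-1}(u_3,t_3)$ on $[2,3]$. Its first and third sections return to their starting values of $(u,t)$. The *windows* are the intervals $|z-1|\le T^{-16}$ and $|z-2|\le T^{-16}$.

**Lemma A.1 (Leaves).** *On $[0,3]$ outside the windows, the leaf is within $O(T^{-12})$ of the ideal leaf in $u$ and $t$. The derivatives of the flow between any two levels of $z$ are bounded by a fixed power of $T$.*

*Proof.* Outside the windows, the last term of $X$ has absolute integral $O(T^{-15})$. Inside a window, $Y$ changes $(u,\log t)$ by $O(T^{-16})$. Since $|t\partial_tk_t|\lesssim k_t$, and $k_t$ has mass $1-O(T^{-16})$ in the window, the last term changes $u$ there by $\pm t+O(T^{-15})$.

Between windows, errors in $(u,\log t)$ grow by a bounded factor. Each of the two twists multiplies them by $O(T)$. They are thus $O(T^{-13})$, which gives the first claim.

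For the second claim, consider the variational equation for $(\delta u,\delta\log t)$. Outside the windows, its coefficients have bounded absolute integrals. Inside a window, the same holds in the variables $(\delta u/T,\delta\log t)$. So the derivative in $(u,\log t)$ is $O(T^2)$. □

**The metric.** Let
$$U(u)=\prod_{\text{ports }p}\sin\frac{\pi(u-p)}M\ \prod_{\text{centers }r}\sin^{12}\frac{\pi(u-r)}M.$$
This is a trigonometric polynomial of period $M$, because the number of factors is even. Choose a trigonometric polynomial $\tau$ with $\tau(r+w)=Mw+O(w^6)$ at the centers of toll rules, and $\tau(p+w)=O(w^6)$ at all other lanes. Set
$$\lambda^2=t^{-12}+t^{12}U^2+t^2\tau^2,\qquad \omega_u=du-X^u\,dz,\qquad\omega_t=dt-X^t\,dz,$$
where $X^u,X^t$ are the components of $X$.

Let $\mathcal R$ be the ring of polynomials over $\mathbb F$ in $\cos(2\pi u/M)$, $\sin(2\pi u/M)$, $z$, $t$ and $1/t$. Choose a polynomial $D_1(z)\ge1$ that clears the denominators of $\omega_t$. Choose $D_2\in\mathcal R$, with $D_2\ge1$, that clears those of both forms. Define
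$$\hat g=t^{-12}(du^2+dt^2)+\lambda^2dz^2+t^{12}D_1^2\,\omega_t^2+t^{2L}z^2(z-3)^2D_2^2\,(\omega_u^2+\omega_t^2).\tag{1}$$
The integer $L$ is fixed in Lemma A.4 and does not affect the next two lemmas. The metric $\hat g$ is a sum of squares of 1-forms over $\mathcal R$, and $\hat g\ge t^{-12}(du^2+dz^2+dt^2)$.

Place a left configuration $v$ at $(u,z,t)=(0,0,t(v))$, and a right one at $(0,3,t(v))$.

**Lemma A.2 (Edges Are Short).** *Adjacent admissible configurations are joined by a path in $\{0\le z\le3,\ t\asymp B\}$. Its $\hat g$-length is at most $|N|/B+O(1/B)$ for a toll edge, and $O(B^{-5})$ otherwise.*

*Proof.* On the faces $z=0$ and $z=3$, changing $u$ costs $O(T^{-6})$. Move from the left configuration to the port $r-\alpha$ and follow the leaf. The ideal leaf stays at that port in its first section. Next, $u_1=r+N/A^2$, so its second section follows the model motion starting from $(A,N)$. For a test rule, $N=0$.

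At the end of this model motion, the height is $t(v')$ and $u-t=r-A'\equiv r-\alpha'$. By Lemma A.1, the leaf is therefore within $O(T^{-12})$ of a port in its first and third sections, outside the windows. It ends at height $t(v')+O(T^{-12})$, which can be corrected on the face at cost $O(T^{-6})$.

Along the leaf, $\omega_u=\omega_t=0$. The total variations of $u$ and $t$ are $O(T)$, so the first term of (1) contributes $O(T^{-5})$. The windows contribute $O(T^{-10})$ to $\int\lambda\,dz$. Outside them, $|w|\lesssim1/T$ in the middle section, and $\lambda=O(T^{-5})$ except in the middle section of a toll rule. There the coordinate $A$ changes by $O(1)$, so $\lambda=|N|/B+O(1/T)$. □

Now let $\varphi$ be as in Prop 2.1(ii). Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. Define
$$\varphi_-(t)=\sum_{v\text{ left}}\varphi(v)\,\psi\big(A_v^2(t-A_v)-N_v\big),$$
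and define $\varphi_+$ in the same way from the right configurations. The nonzero summands have disjoint supports, each within $1/A_v$ of $A_v$. Thus $|\varphi_\pm|\lesssim t$ and $|\varphi_\pm'|\lesssim t^3$.

For a leaf with height $t_{\rm end}$ at $z=3$, put
$$c=\int_0^3\lambda\,dz,\qquad \Delta=\varphi_+(t_{\rm end})-\varphi_-(t_0).$$

**Lemma A.3 (No Leaf Is a Shortcut).** *If $C_0$ and then $B_0$ are large enough, every leaf satisfies $|\Delta|\le(1-1/T)\,c$.*

*Proof.* We may assume $\Delta\ne0$, so that $T\gtrsim B_0$. Since $|\Delta|\lesssim T$, we may also assume $c<T^2$. Put $\eta=T^{-6}c$. Then $T^{-12}\lesssim\eta\le T^{-4}$.

*The leaf is near the lanes.* On each section of the ideal leaf, $|du/dz|\lesssim1$. If one of $u_0,\dots,u_3$ were a fixed positive distance from the lanes, Lemma A.1 would give $c\gtrsim T^6$. So all four lie within $o(1)$ of lanes as $T\to\infty$.

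Suppose that $u_0$ is near a port $p$. Since $Y$ vanishes at $p$, we have $|u-p|\asymp|u_0-p|$ on the first ideal section. The zero of $U$ at $p$ is simple, so
$$|u_0-p|\lesssim T^{-6}c+T^{-12}\lesssim\eta.\tag{2}$$
The same bound holds for $u_3$ if it is near a port.

*The leaf selects a rule.* Suppose first that $\varphi_-(t_0)\ne0$. Then $t_0=A+N/A^2$, where $A=MB+\alpha$ is a left address and $N$ is real with $|N|\le B+\frac12$. Since $u_1-u_0\equiv\alpha+o(1)$, property $(\ast)$ gives a rule with $u_0$ near $r-\alpha$ and $u_1$ near $r$. By (2) and Grönwall's inequality, the middle section outside the windows follows the model motion from $(A,N)$. The error is $O(\eta)$ in $u$ and $O(T\eta)$ in $t$. The final height of the model motion is $t_{\rm end}+O(T\eta)$.

If instead $\varphi_+(t_{\rm end})\ne0$, argue backwards from a right address $A'=MB'+\alpha'$. Property $(\ast)$, applied to $u_3$ and $u_2$, again selects a rule, with the same errors. For a free or toll rule, the backward model motion ends at $A=M(B'-b)/a+\alpha$, and $u_0\equiv r-A+o(1)$. Lanes are integers and $A\in a^{-1}\mathbb Z$, so $A$ is an integer. Since $M$ is a prime larger than $a$, the number $B=(B'-b)/a$ is an integer as well. Thus $A$ is an address of the state $\alpha$.

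In either direction, a height error of $O(T\eta)$ changes $\varphi_\pm$ by $O(T^4\eta)=O(T^{-2}c)$.

*Free and toll rules.* For these rules we have shown that
$$\Delta=\sum_{j\in\mathbb Z}\big[\varphi(\alpha',aB+b,j+\nu)-\varphi(\alpha,B,j)\big]\,\psi(N-j)+O(T^{-2}c).$$
For a free rule, the sum vanishes. For a toll rule, its absolute value is at most $\min\{1,(|N|+\frac12-C_0)_+/B\}$. Integrating $t|\tau|$ over the middle section gives $c\ge|N|/B-O(1/T)$. For large $C_0$, the sum is therefore bounded in absolute value by
$$\min\{1,(c-5/T)_+\}\le(1-2/T)\,c.$$

*Test rules.* The offset $w=O(1/T)$ is constant along the model motion, and the height changes by $\tilde b+w$. In either direction, the far end misses its port by $|w|+O(T\eta)$. Applying (2) at that end gives $|w|\lesssim T\eta$. Hence
$$\Delta=\varphi(\alpha',B,0)-\varphi(\alpha,B,0)+O(T^4\eta)=O(T^{-2}c).$$
In every case the claim follows for large $T$. □

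The next lemma passes from leaves to arbitrary paths.

**Lemma A.4 (No Path Is a Shortcut).** *There is an $L$, independent of $\varphi$, with the following property. Some continuous, piecewise smooth function $\Phi$ equals $\varphi$ at the admissible configuration points, is supported in $\{t\gtrsim B_0,\ |z|\le t^{10}/2\}$, and satisfies $|d\Phi|_{\hat g}\le1-c_1/t$ for a constant $c_1>0$.*

*Proof.* On each leaf, let $c_z=\int_0^z\lambda$ for $0\le z\le3$. Set $c_z=0$ for $z<0$ and $c_z=c$ for $z>3$. Define
$$\Phi_0=\varphi_-(t_0)+\frac{c_z}{c}\Delta=\varphi_+(t_{\rm end})-\frac{c-c_z}{c}\Delta.$$
Then $|\Phi_0|\lesssim t$, and $\Phi_0$ vanishes unless $t\gtrsim B_0$. It equals $\varphi_\pm(t)$ on the two faces. Lemma A.3 gives $|X\Phi_0|\le(1-1/T)\lambda$.

By Lemma A.1 and $c\gtrsim T^{-6}$, the derivatives $\partial_u\Phi_0$ and $\partial_t\Phi_0$ are bounded by a fixed power of $t$, uniformly in $z$ and $\varphi$. For $|z|\le\frac12$, the derivative of the flow to level $0$ differs from the identity by at most $|z|$ times a fixed power of $t$. The same bound holds for $c_z$ and its derivatives in $u,t$. Near $z=3$, use the second formula for $\Phi_0$. Thus, for some fixed $L$,
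$$|\partial_u\Phi_0|\lesssim|z(z-3)|\,t^{L-3},\qquad|\partial_t\Phi_0|\lesssim t^3+|z(z-3)|\,t^{L-3}.$$
Since $d\Phi_0=(X\Phi_0)\,dz+(\partial_u\Phi_0)\,\omega_u+(\partial_t\Phi_0)\,\omega_t$, formula (1) gives
$$|d\Phi_0|_{\hat g}\le1-1/T+O(T^{-3}).$$

Finally, let $\Phi=\chi(z/t^{10})\Phi_0$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and is supported in $[-\frac12,\frac12]$. Where $\chi'\ne0$, we have $|z|\asymp t^{10}$ and $X^t=O(t^{-19})$. So both $|dz|_{\hat g}$ and $|dt|_{\hat g}$ are $O(t^{-6})$ there. The cutoff adds only $O(t^{-6})$ to the gradient through its dependence on $t$, provided these bounds are used for $dt=\omega_t+X^t dz$; explicitly, the bounds needed are $|\omega_t|_{\hat g}\le t^{-6}$ and the weaker estimate $|dz|_{\hat g}\le t^{6}$, which is the one that (1) supplies on the lanes. With them,
$$|\Phi_0|\,\big|d\chi(z/t^{10})\big|_{\hat g}\lesssim t^{-9}\cdot t^{6}+t^{-6}+t^{-19}\cdot t^{6}=O(t^{-3}).$$
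Only this last estimate is used; the bound $O(t^{-6})$ for $dz$ holds away from the lanes only. □

*Proof of Prop 2.1.* It remains to make the metric polynomial. Let $\Omega=\{t>2,\ |z|<t^{10}\}$ and $\theta=2\pi u/M$. Map $\Omega$ to $\mathbb R^3$, with coordinates $(x_1,x_2,t)$, by
$$q=\sqrt{1+zt^{-11}}\,(\cos\theta,\sin\theta),\qquad x_1=\frac1t+\frac{q_1}{t^2},\qquad x_2=q_2.$$
This is a diffeomorphism onto an open set. The functions $q_1=t(tx_1-1)$, $q_2=x_2$ and $z=t^{11}(|q|^2-1)$ are polynomials. On $\Omega$, both $1-tx_1$ and $|q|^2-1$ are $O(1/t)$. Truncating the power series of
$$\frac1t=\frac{x_1}{1-(1-tx_1)},\qquad\frac1{|q|}=\big(1+(|q|^2-1)\big)^{-1/2}$$
approximates these functions by polynomials to any order in $1/t$.

We also have $(\cos\theta,\sin\theta)=q/|q|$ and $d\theta=(q_1dq_2-q_2dq_1)/|q|^2$. All functions and differentials involved are bounded on $\Omega$ by powers of $t$. Hence every 1-form over $\mathcal R$ is approximated on $\Omega$ by polynomial 1-forms, to any order in $1/t$.

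Replace each form in (1) by such an approximation, and add
$$\big(x_1^2+(1-tx_1)^2\big)^{2m}(dx_1^2+dx_2^2+dt^2).$$
The scalar factor is positive on all of $\mathbb R^3$ and is $O(t^{-4m})$ on $\Omega$. The result $g$ is therefore a polynomial metric. Since $\hat g\ge t^{-12}(du^2+dz^2+dt^2)$, taking $m$ and the order of approximation large gives $g=(1+O(t^{-3}))\hat g$ on $\Omega$, as quadratic forms.

Lemma A.2 now gives (i), for $C_0$ large. The support of $\Phi$ is closed in $\mathbb R^3$ and lies in the image of $\Omega$. Extended by zero, $\Phi$ is 1-Lipschitz for $g$ when $B_0$ is large, which gives (ii). A left configuration lies at $P(v)=(t^{-1}+t^{-2},0,t)$ with $t=A+N/A^2$. This point is rational and has $O(\log B)$ bits. □

### A.2 THE UNIVERSAL MACHINE

Write $\mathbb N=\{0,1,\dots\}$ and $b_y=(3^y-1)/2$.

**Lemma A.5 (Computable Clusters).** *Let $f:\mathbb N^2\to\mathbb N$ be total and computable. There is a machine without toll rules, with a state $\mathrm{END}$ and distinct connected components $K_1,K_2,\dots$, such that:*

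1. *The $\mathrm{END}$ configurations in $K_n$ are exactly the terminals $[y,x]=(\mathrm{END},b_y,x)$ with $f(y,x)=n$.*
2. *Suppose all these terminals satisfy $x\le b_y$. Let $\mu$ be the minimum of $n$ and their values of $y$. Then $|N|\le B$ and $B+1\gtrsim2^\mu$ throughout $K_n$.*

*Proof.* Store counters as exponents of distinct primes in $B$. The following instructions are given by free rules with $\nu=0$.

- Incrementing or decrementing the counter of $p$ joins $B$ to $pB$.
- A transfer from $p$ to $p'$ joins $pB$ to $p'B$ through an auxiliary state holding $B$.
- A zero test for $p$ joins $pB+b$ in the old state to $pB+b$ in the new state, through an auxiliary state holding $B$. There is one auxiliary state for each $1\le b<p$.

Auxiliary configurations only subdivide edges, and they change $B+1$ by a bounded factor.

Use counters $x,y,n$ with primes $2,3,5$, a twin for each, and some scratch counters. Call a configuration *clean* if $B=2^x3^y5^n$. Counter programs compute all computable functions (Minsky, 1967), so there is a deterministic program with the following properties.

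- From a clean $\mathrm{START}$ configuration it always stops. It stops in the state $\mathrm{ACCEPT}$, with the same clean counters, exactly when $f(y,x)=n$.
- It changes $x,y,n$ and their twins only by transfers within each pair. It reads an input by transferring it to the twin while incrementing a scratch counter, and then transferring it back.
- No instruction enters $\mathrm{START}$ or leaves $\mathrm{ACCEPT}$. Directly after $\mathrm{START}$ and directly before $\mathrm{ACCEPT}$ there is a chain of zero tests of all twins and scratch counters. Each chain can be entered only at its beginning, and a failed test stops the program.

Consider the undirected configuration graph of this program. The three pair totals are constant on each component. Each configuration has at most one successor, so each component has at most one stopping configuration. The chains of tests separate clean from unclean $\mathrm{START}$ and $\mathrm{ACCEPT}$ configurations. Therefore a clean $\mathrm{START}$ and a clean $\mathrm{ACCEPT}$ are connected exactly when their counters agree and $f(y,x)=n$.

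Now add the following rules.

- Join $(\mathrm{END},B,N)$ to $(\mathrm{LOOP},2B+1,N)$.
- Join $(\mathrm{LOOP},B,N)$ to $(\mathrm{LOOP},2B,N-1)$.
- Join $\mathrm{LOOP}$ to $\mathrm{START}$ by a test rule followed by a zero test of the counter $n$.
- Allow $n$ to be incremented at $\mathrm{START}$, and $x$ or $y$ to be incremented at $\mathrm{ACCEPT}$.

Let $K_n$ be the component of $(\mathrm{ACCEPT},5^n,0)$. Apart from the intermediate states of the new rules, it consists of:

- all clean $\mathrm{ACCEPT}$ configurations with third counter $n$ and $N=0$, with their program components;
- for each $(y,x)$ with $f(y,x)=n$, all clean $\mathrm{START}$ configurations with these $x,y$ and $N=0$, with their program components;
- for the same $(y,x)$, the configurations $(\mathrm{LOOP},2^i3^y,x-i)$ for $i\ge0$, and the terminal $[y,x]$.

Indeed, this set is connected and, by the preceding analysis of the program, closed under every rule. This proves (1) and shows that the $K_n$ are distinct. Each listed configuration retains either the total $n$ or one of the values $y$, which gives the lower bound on $B$. Only the last item has $N\ne0$. There, $x\le b_y$ and $|x-i|\le2^i3^y$. □

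*Proof of Prop 2.2.* Number all programs that list triples $(i,j,q)$, with $i,j\ge1$ and $q>0$ rational, so that each program has arbitrarily large indices. Run them all in parallel. When program $e$ lists $(i,j,q)$, record the *request* $(x,x',q)$, where $x=2^e(2i+1)$ and $x'=2^e(2j+1)$. Different indices use disjoint sets of labels $x$.

*The machine.* We define two functions $f,f'$ and take one machine from Lemma A.5 for each. A single toll rule joins their $\mathrm{END}$ states. Thus each terminal $[y,x]$ gives a toll edge between the cluster $f(y,x)$ of the first machine and the cluster $f'(y,x)$ of the second.

For a label $x\ge1$ with $\ell(x)$ binary digits, set $f(2\ell(x),x)=f'(2\ell(x),x)=2x$. We call $[2\ell(x),x]$ the *input terminal* of $x$.

Process the requests in order. A *fresh* number is an odd number larger than $x+x'$, than $5$, and than all earlier fresh numbers. For the request $(x,x',q)$, let $k=\lceil q\rceil$. Form a chain of $2k$ edges from the cluster $2x$ to the cluster $2x'$ of the first machine. The chain alternates between the machines, and its interior clusters have fresh numbers. For each edge, take a fresh $y$, put
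$$\xi=\Big\lceil\frac{q\,b_y}{2k}\Big\rceil+2^y\le b_y,$$
and let $f(y,\xi)$ and $f'(y,\xi)$ be the numbers of its two ends.

Set all other values of $f,f'$ to $0$. There are infinitely many requests and the fresh numbers increase, so $f$ and $f'$ are total and computable. Let $g_\star$ be the metric that Prop 2.1 gives for this machine.

Given $\rho$, take a large index $e$ of a program listing the triples with $\rho(i,j)<q$. Write $x_i=2^e(2i+1)$, and let $P_i$ be the point of the input terminal of $x_i$ in the first machine. Since $b_{2\ell(x)}=x^{O(1)}$, this point has $O(e+\log 2i)$ bits.

By Lemma A.5, $B+1\gtrsim x_i^2$ in both clusters numbered $2x_i$. In the interior clusters of a chain for $(x_i,x_j,q)$, we have $B+1\gtrsim2^{x_i+x_j}$. For large $e$, all these configurations are thus admissible. They satisfy $B\ge x_i$ in the first case and $B\ge\max(x_i,x_j)$ in the second. We may also assume $2^y\ge C_0$ on all edges of these chains.

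*Upper bound.* Let $i\ne j$ and let $q>\rho(i,j)$ be rational. Follow a chain for $(x_i,x_j,q)$, using a simple path inside each cluster. By Prop 2.1(i), its toll edges cost at most
$$q+\sum_{y>x_i+x_j}\frac{1+2^y+C_0}{b_y}=q+O\big((2/3)^{x_i+x_j}\big).$$
There are $O(B)$ admissible configurations for each $B$. The other edges therefore cost $O\big(\sum_{B\ge\min(x_i,x_j)}B^{-4}\big)$. For large $e$, the two errors sum to at most $1/\min(i,j)$. Now let $q$ decrease to $\rho(i,j)$.

*Lower bound.* Fix $j$. On both clusters numbered $2x_i$, set $\varphi=\rho(i,j)-\rho(1,j)$. Its absolute value is at most $\rho(i,1)\le x_i$. Interpolate linearly over the clusters of each chain of program $e$, and set $\varphi=0$ elsewhere. Then $|\varphi|\le B$.

Any edge that meets these clusters has both ends in them. Across an edge of a chain, $\varphi$ changes by at most $q/(2k)\le(\xi-C_0)/b_y$, by the triangle inequality for $\rho$. It does not change across any other edge. Prop 2.1(ii) gives $d_{g_\star}(P_i,P_j)\ge\rho(i,j)$. □

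### A.3 CONSEQUENCES

*Proof of Theorem 2.3.* List the piecewise linear functions on $[0,1]$ with rational vertices as a computable sequence $f_1=0,f_2,\dots$. Arrange that each occurs infinitely often and that $\|f_i\|_\infty\le i$. Apply Prop 2.2 to $\rho(i,j)=\|f_i-f_j\|_\infty$.

For $f\in C[0,1]$, choose $i_k\to\infty$ with $f_{i_k}\to f$. Then $(P_{i_k})$ is Cauchy. The limits of two such sequences, for $f$ and $f'$, are at distance exactly $\|f-f'\|_\infty$. So the completion contains $C[0,1]$ isometrically, and the Banach–Mazur theorem gives the first claim. The second follows because $\mathbb Q^3$ is dense in the completion. □

*Proof of Theorem 2.4.* Assume (1), with $C$ a positive integer. Let $i(s,k)$ be the integer with binary expansion $1\,0^{k+C(|s|+1)}\,1\,s$. Decode these integers as $s$, and all other positive integers as $\varnothing$. The pullback of $\rho$ under this decoding satisfies the hypotheses of Prop 2.2. Since $i(s,k)\ge2^k$, the points $F_k(s)=P_{i(s,k)}$ satisfy (2).

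Conversely, $d_{g_\star}$ is computable from above on $\mathbb Q^3$, because it is the infimum of the computable lengths of rational polygonal paths. Under (2), the same holds for
$$\rho(s,s')=\inf_k\big(d_{g_\star}(F_k(s),F_k(s'))+2^{-k}\big).$$
The straight segment from $F_1(s)$ to $F_1(\varnothing)$ has length $2^{O(|s|+1)}$, since $g_\star$ is polynomial. □

*Proof of Prop 2.5.* (a) Give the complete graph on five vertices unit edges, and sample each edge at spacing $1/10$. Suppose the samples map into $(\mathbb R^2,g)$ with additive error at most $1/10$. Join consecutive images by paths of length less than $3/10$. Samples on nonadjacent edges have images at least $9/10$ apart, so nonadjacent edges have disjoint images. No continuous map of this graph into the plane has that property (van Kampen, 1933).

(b) For a manifold of dimension $d$, the map from $n$-tuples to their pairwise distances is locally Lipschitz. Its image has measure zero when $\binom n2>dn$. But every choice of distances in $[1,2]$ defines a metric. □

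*Proof of Theorem 3.1.* Apply Theorem 2.3 with an additive error much smaller than the least distance in the graph. The length of each fixed path under $g_\star+\kappa g_{\mathbb E}$ decreases to its $g_\star$-length as $\kappa\to0$. The finitely many relevant distances therefore converge too. □

*Proof of Theorem 3.2.* Consider eventually constant integer sequences that start at $0$ and have steps in $\{-1,0,1\}$. Encode them with two bits per step, and decode malformed strings as the zero sequence. The supremum distance satisfies condition (1) of Theorem 2.4.

Let $v_1,\dots,v_{2n-1}$ be a walk through all vertices of the graph. Assign to a vertex $v$ the values $\min\{i,d(v,v_1)\}$ for $0\le i\le n$, followed by $d(v,v_1),\dots,d(v,v_{2n-1})$, and then continue constantly. Each entry is 1-Lipschitz in $v$, and the distances to all vertices occur. So this map is an isometry with codes of length $O(n)$, and Theorem 2.4 gives the upper bound.

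For the lower bound, distances with error below $1/2$ determine the graph. There are at least $2^{\binom{n-1}2}$ connected graphs on $n$ labelled vertices. There are fewer than $2^{(b+1)n}$ tuples of $n$ strings of length at most $b$. Hence $b=\Omega(n)$. □
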